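# Random attacks are enough: A reduction from robust to standard learning under log-concave marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For some data distributions an accurate classifier is easy to learn, a robust one exists, and yet no efficient algorithm finds a robust one. We show that this cannot happen for Euclidean perturbations and a known log-concave input distribution. For every concept class, we turn an arbitrary agnostic learner into a learner whose adversarial risk is within $\varepsilon$ of the best in the class, at the same radius. The overhead is polynomial in the dimension, times a factor that depends only on $\varepsilon$. It becomes fully polynomial if any fixed fraction of the radius may be lost. The proof also shows that Gaussian randomized smoothing can certify the optimal adversarial risk, up to $\varepsilon$, at a dimension-free noise level. For unknown subgaussian marginals we give a direct algorithm for low-dimensional concepts. Under subgaussian isotropic log-concave marginals it learns halfspaces to excess adversarial risk $\varepsilon$ in time $d^{\tilde O(1/\varepsilon^2)}$. The previous bound in this time was $O(r+\varepsilon)$ at radius $r$.

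## 1. Introduction

The statistical cost of adversarial robustness is now well understood. Every VC class is robustly learnable [29], with a number of examples linear in its VC dimension [28, 18]. The computational cost can be much larger: there are tasks that are easy to learn and admit robust classifiers, but are hard to learn robustly [4, 10].

These tasks have carefully constructed input distributions, whereas most efficient agnostic learners are designed for Gaussian or log-concave inputs. It is natural to ask whether robustness can be computationally expensive for such inputs. To our knowledge, it was not known even for halfspaces whether the optimal adversarial risk can be reached efficiently under general log-concave marginals. We answer the question for all concept classes at once when the marginal is known, and for halfspaces and other low-dimensional concepts when it is unknown and subgaussian.

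### 1.1. From standard to robust agnostic learning

Let $(x,y)$ have law $\mathcal D$ on $\mathbb R^d\times\{0,1\}$, and let $\mu$ be the law of $x$. We make no assumption on the labels. A classifier is a Borel map $f:\mathbb R^d\to\{0,1\}$. Its *adversarial risk* is
$$R_r(f):=\mathbb P\big[f(z)\ne y\text{ for some }z\in B_r(x)\big],$$
where $B_r(x)$ is the closed Euclidean ball. We complete all measures, so that such events are measurable. The standard error is $R_0(f)$. The *boundary volume* is
$$\operatorname{Vol}_r(f):=\mathbb P\big[f\text{ is not constant on }B_r(x)\big].$$

A standard agnostic learner for a class $\mathcal C$ competes with $\inf_{\mathcal C}R_0$, and a robust one competes with $\inf_{\mathcal C}R_r$. Standard learners such as polynomial regression [20] return hypotheses outside $\mathcal C$, with no control of the boundary volume. Moreover, no number of black-box evaluations can establish that a hypothesis is constant on a ball.

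### 1.2. Replacing the adversary by a random search

Fix a noise level $\sigma>0$ and let $Z\sim\mathcal N(0,I_d)$. For a randomized classifier $H$, define
$$e_H(x,y):=\mathbb P\big[H(x+\sigma Z)=1-y\big],\qquad L_N(H):=\mathbb E\big[1-(1-e_H(x,y))^N\big].\tag{1}$$
Thus $L_N$ is the risk against an adversary who tries $N$ independent Gaussian perturbations.

Randomized smoothing [9] turns a classifier with small $L_N$ into one that is robust at radius about $\sigma\sqrt{2\log N}$. The converse is the difficulty. The perturbations have length about $\sigma\sqrt d$, so a robust classifier can have large $L_N$. We will see that for log-concave $\mu$ this obstruction disappears once each noisy point is replaced by a sample from the posterior of the clean point. The number $N$ can then be chosen independently of $d$.

### 1.3. Informal statements of main results

#### 1.3.1. Reductions for arbitrary classes

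The first two results assume that this posterior can be sampled.

**Informal Theorem 1 (Polynomial reduction).** *For log-concave $\mu$ and fixed $\alpha>0$, finding $g$ with $R_r(g)\le\inf_{\mathcal C}R_{(1+\alpha)r}+\varepsilon$ reduces in polynomial time to standard agnostic learning of $\mathcal C$ under $\mu$.*

**Informal Theorem 2 (No loss in the radius).** *For log-concave $\mu$, one can find $g$ with $R_r(g)\le\inf_{\mathcal C}R_r+\varepsilon$ by calling a standard learner $\operatorname{poly}(1/\varepsilon)$ times with accuracy $\operatorname{poly}(\varepsilon)$. The running time is $2^{\operatorname{poly}(1/\varepsilon)}$ times a polynomial in $d$ and the learner's time.*

#### 1.3.2. Unknown marginals

**Informal Theorem 3 (Low-dimensional concepts).** *For any unknown subgaussian marginal and $r=O(1)$, one can compete at radius $r$ with the risk at radius $r+\gamma$ of every function of $k$ linear forms, in time $d^{O(k^2\log^2(1/\varepsilon)/\gamma^2)}$.*

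For halfspaces under subgaussian isotropic log-concave marginals, taking $\gamma=\varepsilon$ gives the optimal risk at the same radius, up to $O(\varepsilon)$.

### 1.4. Related work

The closest work is by Lange and Vasilyan [22]. They learn halfspaces under subgaussian isotropic log-concave marginals in time $d^{\tilde O(1/\varepsilon^2)}$, with excess standard error $O(\varepsilon)$ and boundary volume $O(r+\varepsilon)$. This gives excess adversarial risk $O(r+\varepsilon)$. Our Section 4 shares their pattern of regression, rounding and smoothing, but uses a different objective. Proper learners for halfspaces are known for the standard error under Gaussian marginals [12], and for the adversarial risk on bounded data with a loss in the radius [13].

Earlier reductions from robust to standard learning enumerate or search the perturbation sets, and need a learner that works for every marginal [15, 30]. The perturb-and-smooth reduction of [1] avoids the search, but its cost is exponential in the dimension. We use the multiplicative weights scheme of [15], and we keep the marginal fixed by randomizing labels, as in [16, 19].

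Risks that depend on the probability of a mistake under random perturbations were proposed in [33], and the maximum over $N$ perturbations is the training objective of [17]. For concave functions of that probability, Bungert et al. [5] pass from soft to hard classifiers by thresholding and a coarea formula. We use this technique for $L_N$.

Denoising before classifying is an established part of randomized smoothing [35, 6], while smoothing a fixed classifier can distort it severely [27]. Section 3 uses the peeling procedure for vertex cover of [32], and views adversarial risk as a matching problem, as in [2].

### 1.5. Outline

Section 2 states both reductions and proves the first. Section 3 proves the second. Section 4 treats unknown marginals, and Section 5 discusses limitations.

## 2. Reductions from robust to standard learning

### 2.1. Preliminaries

We count real arithmetic operations and Gaussian samples at unit cost. The letters $c,C$ denote positive universal constants, and $d\ge2$.

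Let $\mu_\sigma$ be the law of $w=x+\sigma Z$. The conditional law of $x$ given $w$ is
$$\mu^w(dx)\propto e^{-|x-w|^2/(2\sigma^2)}\mu(dx).$$

**Assumption 1.** The measure $\mu$ has a density $e^{-V}$, where $V:\mathbb R^d\to(-\infty,\infty]$ and $V+\frac\beta2|\cdot|^2$ is convex for a known $\beta\ge0$. An oracle, given $\sigma$, $w$ and a random seed, returns a sample from $\mu^w$.

Log-concavity is the case $\beta=0$. Positive $\beta$ allows multimodal densities, including all those with a $\beta$-Lipschitz score. The oracle is the restricted Gaussian oracle of [23], and it does not involve the labels. It is explicit for Gaussian $\mu$. For a known log-concave density it amounts to log-concave sampling [24].

**Definition 1.** An *agnostic learner* for $\mathcal C$ under $\mu$ receives an accuracy $\eta$ and independent examples from any distribution with marginal $\mu$. It returns a classifier $h$ with $\mathbb E R_0(h)\le\inf_{\mathcal C}R_0+\eta$ for that distribution. We write $\mathsf t(\eta)$ for a bound on its sample size, its running time and the time to evaluate $h$.

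All guarantees below are likewise in expectation over training.

### 2.2. The two reductions

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal C$ have an agnostic learner under $\mu$. For $r>0$, $\alpha\in(0,1]$ and $\varepsilon\in(0,\frac12)$, put $P:=\varepsilon^{-C/\alpha^2}e^{C\beta r^2/\alpha}$. There is an algorithm that returns a deterministic classifier $g$ with*
$$\mathbb E R_r(g)\le\inf_{f\in\mathcal C}R_{(1+\alpha)r}(f)+\varepsilon.$$
*Training and evaluation of $g$ take time $\operatorname{poly}(d,P,\mathsf t(1/P))$.*

**Theorem 2.** *Let Assumption 1 hold with $\beta=0$, and let $\mathcal C$ have an agnostic learner under $\mu$. For $r>0$ and $\varepsilon\in(0,\frac12)$, there is an algorithm that returns a deterministic classifier $g$ with*
$$\mathbb E R_r(g)\le\inf_{f\in\mathcal C}R_r(f)+\varepsilon.$$
*It calls the learner $O(\varepsilon^{-5})$ times with accuracy $\eta=c\varepsilon^8$, and uses $O(\varepsilon^{-5}\mathsf t(\eta))$ examples in expectation. The expected training time and the evaluation time are at most $\exp(C\varepsilon^{-7})\operatorname{poly}(d,\mathsf t(\eta))$.*

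**Example 1.** Under the standard Gaussian, sets of Gaussian surface area at most $a\ge1$ are agnostically learnable in time $d^{O(a^2/\eta^4)}$ [21]. By Theorem 2 they are robustly learnable, at every radius, in time $d^{a^2\operatorname{poly}(1/\varepsilon)}$. For intersections of $k\ge2$ halfspaces, $a^2=O(\log k)$.

**Remark 1.** If the labels are fair coins, then $R_r=(1+\operatorname{Vol}_r)/2$. Replace each label by a fair coin with probability $2\lambda/(1+2\lambda)$. Theorem 2 then applies to the objective $R_r+\lambda\operatorname{Vol}_r$, with error $(1+2\lambda)\varepsilon$.

Randomized smoothing of $H$ certifies the radius $-\sigma\Phi^{-1}(e_H(x,y))$ at $(x,y)$, where $\Phi$ is the standard normal distribution function. The proof of Theorem 2 shows that this certificate can be made essentially lossless.

**Corollary 1.** *Let $\mu$ have a log-concave density. For every classifier $f$, $r>0$ and $\varepsilon\in(0,\frac12)$, there are $\sigma\ge c\varepsilon r/\sqrt{\log(1/\varepsilon)}$ and a randomized classifier whose certified radius exceeds $r$ with probability at least $1-R_r(f)-\varepsilon$.*

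**Example 2.** Corollary 1 fails for mixtures of two Gaussians. Let $y$ be a fair coin and let $x\sim\mathcal N(0,4^yI_d/d)$. The classifier $\mathbf 1\{|x|>3/2\}$ has $R_{0.4}\to0$ as $d\to\infty$. After noise is added, the relative entropy of class 1 with respect to class 0 is at most $9/(4d\sigma^4)$. For fixed $\sigma$, every $H$ therefore has $\mathbb E e_H\ge\frac12-o(1)$. It fails to certify the radius $0.4$ with probability at least $\frac12-\Phi(-0.4/\sigma)-o(1)$.

### 2.3. Proof of the polynomial reduction

In all proofs we assume $\varepsilon\le e^{-8}$ and establish the bounds with $O(\varepsilon)$ in place of $\varepsilon$. Rescaling $\varepsilon$ gives the statements. Put
$$\kappa:=\sqrt{2\log(1/\varepsilon)}\ge4,\qquad p(r):=\Phi(-r/\sigma-2),\qquad N(r):=\big\lceil e^{(r/\sigma+2\kappa)^2/2}\big\rceil.$$
Since $\Phi(-t)\ge e^{-(t+2)^2/2}$ for $t\ge0$, we have $p(r)\ge e^{-(r/\sigma+\kappa)^2/2}$. Hence, for all $r\ge0$,
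$$N(r)p(r)\ge1/\varepsilon,\qquad(1-p(r))^{N(r)}\le\varepsilon,\qquad N(r)\le\varepsilon\,e^{(r/\sigma+3\kappa)^2/2}.\tag{2}$$
In particular,
$$\mathbb P[e_H(x,y)>p(r)]\le L_{N(r)}(H)+\varepsilon.\tag{3}$$

We use two known inequalities. The first underlies randomized smoothing [9, 34]. For measurable $\phi:\mathbb R^d\to[0,1]$ and all $x,z$,
$$\Phi^{-1}\big(\mathbb E\phi(z+\sigma Z)\big)\le\Phi^{-1}\big(\mathbb E\phi(x+\sigma Z)\big)+|z-x|/\sigma.\tag{4}$$

For the second, suppose that $\beta\sigma^2<1$ and put $\tau:=\sigma/\sqrt{1-\beta\sigma^2}$. Each $\mu^w$ is $\tau^{-2}$-strongly log-concave. It therefore satisfies Talagrand's inequality [36, 3]: for every probability measure $\nu$,
$$W_2(\nu,\mu^w)\le\tau\sqrt{2\operatorname{KL}(\nu\|\mu^w)}.\tag{5}$$

The first lemma is a deterministic version of smoothing.

**Lemma 1.** *Let $H$ be a randomized classifier with values in $\{0,1\}$. One can draw a deterministic classifier $g$, evaluated by $O(d\log(d+dr/\sigma)+\log(1/\varepsilon))$ runs of $H$, with the following property. Whenever $0\le\rho\le r$ and $e_H(x,y)\le p(\rho)$, we have $g=y$ on $B_\rho(x)$ with probability at least $1-\varepsilon$.*

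*Proof.* Let $[z]$ be a nearest point to $z$ in the grid $(\sigma/\sqrt d)\mathbb Z^d$, so that $|z-[z]|\le\sigma/2$. Draw independent Gaussians $Z_1,\dots,Z_m$ and seeds $\omega_1,\dots,\omega_m$ for $H$. Define $g(z)$ as the majority of the values $H([z]+\sigma Z_i;\omega_i)$.

For $z\in B_\rho(x)$, inequality (4) gives $e_H([z],y)\le\Phi(-3/2)<1/4$. By Hoeffding's inequality, the majority at $[z]$ is wrong with probability at most $e^{-m/8}$. At most $(2\sqrt d(r/\sigma+1)+1)^d$ grid points arise, and a union bound finishes the proof. ∎

The second lemma says that a random search does little harm to a robust classifier after denoising.

**Lemma 2.** *Let $r_0\ge0$, $N=N(r_0)$ and $s\ge\tau(r_0/\sigma+4\kappa)$. Let $w_j=x+\sigma Z_j$ for independent $Z_1,\dots,Z_N$. Every classifier $f$ satisfies*
$$\mathbb E\max_{j\le N}\mu^{w_j}(f\ne y)\le R_s(f)+3\varepsilon.$$

*Proof.* For $i\in\{0,1\}$, put
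$$K_i:=\{x:f=i\text{ on }B_s(x)\},\qquad E_i:=\{w:\mu^w(f\ne i)>\varepsilon\}.$$
The sets $K_i$ and $\{f\ne i\}$ are at distance at least $s$. Fix $w\in E_i$ with $\mu^w(K_i)>0$. Following Marton [25], apply (5) to $\mu^w$ conditioned on each of the two sets. The triangle inequality gives
$$s\le\tau\kappa+\tau\sqrt{2\log(1/\mu^w(K_i))}.$$
By (2), it follows that $\mu^w(K_i)\le e^{-(r_0/\sigma+3\kappa)^2/2}\le\varepsilon/N$. Consequently,
$$\mathbb P[x\in K_i,\ w_j\in E_i]=\int_{E_i}\mu^w(K_i)\,d\mu_\sigma(w)\le\varepsilon/N.$$
The union of these events over $i$ and $j$ has probability at most $2\varepsilon$. Outside it, $x\in K_y$ implies that the maximum is at most $\varepsilon$. Finally, $\mathbb P[x\notin K_y]=R_s(f)$. ∎

Both theorems use the following boosting scheme. Fix $r_0$, and put $N:=N(r_0)$ and $T:=\lceil\varepsilon^{-2}\log N\rceil$. Round $t\le T$ produces a randomized test $A_t:\mathbb R^d\to\{0,1\}$ and then a classifier $h_t$. The tests mark points at which we abstain, and we write $a_t(w):=\mathbb P[A_t(w)=1]$.

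A *record* at $w$ consists, for each round $t$, of a run of $A_t(w)$ and a vote $v_t(w):=h_t(x_t')$ with $x'_t\sim\mu^w$. All these draws are independent.

Given $(x,y)$, draw $w_1,\dots,w_N$ as in Lemma 2, with independent records, and put
$$\ell_t(j):=(1-A_t(w_j))\,\mathbf 1\{v_t(w_j)\ne y\}.$$
The *attack of round $t$* returns $w_{J_t}$, where $J_t=j$ with probability proportional to
$$\exp\Big(\sqrt{8\log N/T}\,\sum_{t'<t}\ell_{t'}(j)\Big).$$
It uses only the earlier rounds. For a classifier $h$, define
$$\mathcal E_t(h):=\mathbb E\big[(1-a_t(w_{J_t}))\,\mu^{w_{J_t}}(h\ne y)\big]\in[0,1],$$
where the expectation is over $(x,y)\sim\mathcal D$ and the attack. We require two properties:

- **(D1)** *Few abstentions:* $A_t$ is determined by the earlier rounds, and $\int a_t\,d\mu_\sigma\le\delta$.
- **(D2)** *Good responses:* conditionally on the earlier rounds, $\mathbb E\,\mathcal E_t(h_t)\le\inf_{\mathcal C}\mathcal E_t+3\varepsilon$.

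After the last round, draw a threshold $\theta$ uniformly from $[0,1]$. On input $w$, the final randomized classifier $H$ draws a record. It returns the symbol $*$ if some $A_t(w)=1$. Otherwise it returns $\mathbf 1\{\frac1T\sum_tv_t(w)>\theta\}$. In (1), the answer $*$ does not count as a mistake.

**Meta Theorem 1.** *Under (D1) and (D2), $H$ abstains with probability at most $T\delta$ on an input from $\mu_\sigma$. For $s$ as in Lemma 2,*
$$\mathbb E L_N(H)\le\inf_{f\in\mathcal C}R_s(f)+7\varepsilon.$$

*Proof.* The first claim is a union bound.

For the second, fix $(x,y)$, the points $w_j$ and their records. The sets $\{\theta:H(w_j)=1-y\}$ are nested intervals, and the $j$-th has length at most $\frac1T\sum_t\ell_t(j)$. This gives the coarea bound
$$\int_0^1\mathbf 1\{\exists j:H(w_j)=1-y\}\,d\theta\le\max_j\frac1T\sum_t\ell_t(j).$$
The regret bound for exponential weights [7, Theorem 2.2] holds for every array with entries in $[0,1]$. It yields
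$$\max_j\frac1T\sum_t\ell_t(j)\le\frac1T\sum_t\mathbb E_{J_t}\ell_t(J_t)+\sqrt{\frac{\log N}{2T}}.$$
Given $(x,y)$ and the points $w_j$, the round-$t$ entries of the records are independent of $J_t$. Taking expectations, we obtain
$$\mathbb E L_N(H)\le\frac1T\sum_t\mathbb E\,\mathcal E_t(h_t)+\varepsilon.$$
Lemma 2 gives $\mathcal E_t(f)\le R_s(f)+3\varepsilon$ for every $f$, and (D2) concludes the proof. ∎

*Proof of Theorem 1.* Take $r_0=r$, $A_t\equiv0$ and
$$\sigma:=\min\big\{\alpha r/(12\kappa),\ \sqrt{\alpha/(3\beta)}\big\}.$$
Then $\tau\le(1+\alpha/3)\sigma$, and so
$$\tau(r/\sigma+4\kappa)\le(1+\alpha/3)^2r\le(1+\alpha)r.$$
Moreover, $\log N=O(\alpha^{-2}\log(1/\varepsilon)+\beta r^2/\alpha)$.

To obtain $h_t$, we generate examples as follows. Draw $(x,y)\sim\mathcal D$, run the attack, and pick an independent uniform index $j\le N$. Output $x'\sim\mu^{w_j}$, labeled by $y$ if $j=J_t$ and by a fair coin otherwise.

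Since $w_j\sim\mu_\sigma$, we have $x'\sim\mu$. The standard error of any $h$ on these examples is $\mathcal E_t(h)/N+(1-1/N)/2$. Running the learner with accuracy $1/P\le\varepsilon/N$ therefore gives (D2).

The resulting $H$ never abstains. Meta Theorem 1, inequality (3) and Lemma 1 give the risk bound. Every step takes time polynomial in $d$, $N$, $T$ and $\mathsf t(1/P)$. ∎

## 3. Removing the loss in the radius

Theorem 2 does not follow by taking $\alpha$ small. The accuracy required of the learner would be exponentially small, and we have no uniform bound on $R_{(1+\alpha)r}(f)-R_r(f)$. We solve the first problem by abstaining wherever the attack concentrates. A repair step then removes the abstentions and restores the radius.

Throughout this section, $\beta=0$ and
$$\sigma=\tau:=\varepsilon r/\kappa,\qquad r_0:=(1-4\varepsilon)r,\qquad N:=N(r_0),\qquad N_1:=N(r).$$
Lemma 2 then applies with $s=r$. Also, $N\le N_1$ and $\log N_1=O(\varepsilon^{-2}\log(1/\varepsilon))$.

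### 3.1. Boosting with abstentions

**Proposition 1.** *Within the resources of Theorem 2, one can construct a randomized classifier $H$ with values in $\{0,1,*\}$ such that $\mathbb E L_N(H)\le\inf_{\mathcal C}R_r+7\varepsilon$. For every outcome of training, $H$ abstains with probability at most $\varepsilon^2$ on an input from $\mu_\sigma$.*

*Proof.* Put $\Lambda:=T/\varepsilon^2$. By Meta Theorem 1, it suffices to verify (D1) with $\delta=1/\Lambda$, to verify (D2), and to bound the cost.

*The tests.* Run the attack of round $t$ with $x\sim\mu$ and a fair coin as the label. By symmetry in $j$, its output has density
$$\lambda_t(w)=N\,\mathbb P[J_t=1\mid w_1=w]$$
with respect to $\mu_\sigma$. Given $w$, we can produce an unbiased estimate of $\lambda_t(w)$ with values in $\{0,N\}$. Set $w_1=w$, draw $x\sim\mu^w$, draw the label, the other points and the records, and return $N\mathbf 1\{J_t=1\}$. This uses no labeled data.

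Let $A_t(w)=1$ if the average of $N^3$ independent estimates exceeds $\Lambda$. Since $\int\lambda_t\,d\mu_\sigma=1$, Markov's inequality gives (D1).

If $\lambda_t(w)\ge2\Lambda$, Chebyshev's inequality gives $1-a_t(w)\le1/N$. As $\lambda_t\le N$, we conclude that
$$\zeta_t(w):=\frac{(1-a_t(w))\lambda_t(w)}{2\Lambda}\le1\qquad\text{for every }w.$$

*The examples.* To generate one example, repeat independent trials until one accepts. A trial is of type (a) or (b) with equal probability.

- **(a)** Draw $(x,y)\sim\mathcal D$ and a fair coin $y'$. Run the attack on $(x,y')$ to get $w$. Accept with probability $(1-a_t(w))/(2\Lambda)$, using one run of $A_t$. The label is $y$ if $y'=y$, and a fresh fair coin otherwise.
- **(b)** Draw $w\sim\mu_\sigma$ and accept with probability $1-\zeta_t(w)$. The label is a fair coin.

On acceptance, output $x'\sim\mu^w$ with the chosen label.

In a single trial, the accepted points have the sub-probability law $\frac12\zeta_t\mu_\sigma+\frac12(1-\zeta_t)\mu_\sigma=\frac12\mu_\sigma$. So a trial accepts with probability $\frac12$, and $x'\sim\mu$. Only trials of type (a) with $y'=y$ carry an informative label. Hence the standard error of $h$ on these examples is $\mathcal E_t(h)/(4\Lambda)$ plus a constant independent of $h$. With accuracy $c\varepsilon^8\le\varepsilon/(4\Lambda)$, the learner achieves $\mathbb E\,\mathcal E_t(h_t)\le\inf_{\mathcal C}\mathcal E_t+\varepsilon$.

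We cannot compute $\zeta_t(w)$ exactly in (b). Let $n$ be the learner's sample size. We replace $\zeta_t(w)$ by the average of $\lceil(Nn/\varepsilon)^2\rceil$ independent unbiased estimates with values in $[0,N]$, clipped to $[0,1]$. This changes each acceptance probability by at most $\varepsilon/n$. The ideal procedure uses $2n$ trials in expectation, so the two samples can be coupled to agree with probability at least $1-2\varepsilon$. Since $\mathcal E_t\in[0,1]$, (D2) follows.

*The cost.* A record through round $t$ needs $O(N^4)$ records through round $t-1$. A full record therefore costs $N^{O(T)}\operatorname{poly}(d,\mathsf t(\eta))$. We have $T=O(\varepsilon^{-4}\log(1/\varepsilon))$ and $T\log N=O(\varepsilon^{-7})$, which gives the stated resources. ∎

### 3.2. Few confidently classified points can be matched

Fix a classifier $H$ that abstains with probability at most $\varepsilon^2$ under $\mu_\sigma$, and put
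$$K_i:=\{x:e_H(x,i)\le p(r_0)\}.$$
Draw $w\sim\mu_\sigma$ and then $x,x'$ independently from $\mu^w$. Let $\Gamma$ be the law of $(x,x')$. It is symmetric, and both of its marginals are $\mu$.

The next proposition bounds the mass that can be matched between $K_0$ and $K_1$ along pairs that are not too rare under $\Gamma$. The idea is that the matched mass can be moved through about $1/\varepsilon$ disjoint shells, and log-concavity prevents it from being compressed on the way.

**Proposition 2.** *Let $\pi$ be a measure on $K_0\times K_1$ with $\pi\le12N_1^2\,\Gamma$ and with both marginals at most $3\mu$. Then its total mass is at most $840\varepsilon$.*

We need two facts about optimal transport.

**Lemma 3.** *Let $\nu_0,\nu_1$ be probability measures.*

1. *If they have a coupling whose density with respect to $\Gamma$ is at most $D$, then $W_2(\nu_0,\nu_1)^2\le4\sigma^2\log D$.*
2. *If $\nu_0,\nu_1\le D\mu$ and $(X_0,X_1)$ is their $W_2$-optimal coupling, then the law of $X_s:=(1-s)X_0+sX_1$ is at most $D\mu$ for every $s\in[0,1]$.*

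*Proof.* For the first claim, reweight the law of $(x,w,x')$ by the density of the coupling. Call the result $Q$. Let $\nu_0^w,\nu_1^w$ be the conditional laws of $x,x'$ given $w$ under $Q$. The chain rule, and superadditivity of relative entropy with respect to the product $\mu^w\otimes\mu^w$, give
$$\mathbb E_Q\big[\operatorname{KL}(\nu_0^w\|\mu^w)+\operatorname{KL}(\nu_1^w\|\mu^w)\big]\le\log D.$$
By (5) and the triangle inequality, $W_2(\nu_0^w,\nu_1^w)^2$ is at most $4\sigma^2$ times the expression in brackets. Averaging over $w$ proves the claim, since $W_2^2$ is jointly convex.

For the second claim, McCann [26] shows that $X_s$ has a density $\varrho_s$. It satisfies, almost surely,
$$\varrho_s(X_s)\det\big((1-s)I+s\nabla^2\varphi(X_0)\big)=\varrho_0(X_0),$$
where $\varphi$ is the convex potential of the optimal map. Concavity of $\log\det$ and convexity of $V$ give
$$\varrho_s(X_s)\le\varrho_0(X_0)^{1-s}\varrho_1(X_1)^s\le De^{-V(X_s)}.\qquad∎$$

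*Proof of Proposition 2.* Let $m$ be the mass of $\pi$. We may assume $m\ge12\varepsilon$. The probability measure $\pi/m$ has density at most $N_1^2/\varepsilon$ with respect to $\Gamma$, and its marginals are at most $(3/m)\mu$.

Let $(X_0,X_1)$ be the optimal coupling of these marginals, and put $\Delta:=|X_1-X_0|/2$. Then $X_i\in K_i$ almost surely. By Lemma 3 and (2),
$$\mathbb E\Delta\le r+3\kappa\sigma=(1+3\varepsilon)r,\qquad\operatorname{Law}(X_s)\le(3/m)\mu.\tag{6}$$

Put $\psi_i:=\sigma\Phi^{-1}(e_H(\cdot,i))$. By (4), $\psi_i(z)\le\psi_i(x)+|z-x|$ for all $x,z$. On $K_i$ we have $\psi_i\le-(1-4\varepsilon)r$.

Let $\Omega$ be the set where $e_H(\cdot,0)+e_H(\cdot,1)\ge\frac12$. This sum is one minus the probability of abstaining at $x+\sigma Z$, so $\mu(\Omega^c)\le2\varepsilon^2$. By (6), $\mathbb P[X_{1/2}\notin\Omega]\le\varepsilon$. On $\Omega$,
$$\max_i\psi_i\ge\sigma\Phi^{-1}(1/4)\ge-\varepsilon r.$$
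Thus $X_{1/2}\in\Omega$ implies $\Delta\ge(1-5\varepsilon)r$. Using (6) again,
$$\mathbb E\big[(\Delta-(1-5\varepsilon)r)\,\mathbf 1\{X_{1/2}\in\Omega\}\big]\le9\varepsilon r.$$
By Markov's inequality, with probability at least $1-\varepsilon-\frac14\ge\frac12$ we have both $X_{1/2}\in\Omega$ and $\Delta\le(1+31\varepsilon)r$. Hence, for some fixed $i$, the event
$$\psi_i(X_{1/2})\ge-\varepsilon r\quad\text{and}\quad\Delta\le(1+31\varepsilon)r$$
has probability at least $\frac14$.

For $s\in[0,1]$, let $U_s:=(1-s)X_{1/2}+sX_i$. On this event,
$$-\varepsilon r-s\Delta\le\psi_i(U_s)\le-(1-4\varepsilon)r+(1-s)\Delta,$$
and therefore $|\psi_i(U_s)/r+s|\le35\varepsilon$. The law of $U_s$ is at most $(3/m)\mu$ by (6). It follows that
$$\mu\{|\psi_i/r+s|\le35\varepsilon\}\ge m/12\qquad\text{for every }s\in[0,1].$$
By Fubini's theorem, the integral of the left side over $s$ is at most $70\varepsilon$. Hence $m\le840\varepsilon$. ∎

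### 3.3. Repairing the classifier

**Proposition 3.** *From $H$ as in Section 3.2 one can construct a randomized classifier $H'$ with values in $\{0,1\}$ such that*
$$\mathbb P[e_{H'}(x,y)>p(r)]\le L_N(H)+C\varepsilon.$$
*One run of $H'$ uses $\exp(O(\log^2N_1))$ oracle calls and runs of $H$.*

*Proof.* For $u:\mathbb R^d\to[0,1]$, let $Mu(x):=\mathbb E\int u\,d\mu^{x+\sigma Z}$. This is the transition operator of $\Gamma$. Put $J:=\lceil\log_2(3N_1^2)\rceil$ and define
$$u_i^0:=(1-e_H(\cdot,i))^N,\qquad u_i^{t+1}:=u_i^t\,(1-Mu_{1-i}^t)^{2^t}\quad(0\le t<J).$$
We think of $u_i^t(x)$ as the probability that $x$ survives $t$ rounds as a member of class $i$. It is removed in round $t$ if one of $2^t$ random neighbors is a survivor of the other class.

This description lets us toss a coin with bias exactly $u_i^t(x)$, by recursion. A coin for $u_i^0$ takes $N$ runs of $H$, so a coin for $u_i^J$ takes $N2^{O(J^2)}$ runs and oracle calls. Note also that $\mathbb E\,u_y^0(x)=1-L_N(H)$.

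*Little mass is removed.* Define
$$\pi(dx,dx'):=\sum_{t=0}^J2^t\,u_0^t(x)\,u_1^t(x')\,\Gamma(dx,dx').$$
Then $\pi\le2^{J+1}\Gamma\le12N_1^2\,\Gamma$. Its marginal on side $i$ has density $\sum_t2^tu_i^tMu_{1-i}^t$ with respect to $\mu$.

The functions $u_i^t$ decrease in $t$, and $nz(1-z)^n\le1-(1-z)^n$ for $z\in[0,1]$ and $n\in\mathbb N$. Therefore
$$2^{t+1}u_i^{t+1}Mu_{1-i}^{t+1}\le2(u_i^t-u_i^{t+1}).$$
The term $t=0$ is at most $u_i^0$. By telescoping, the marginal density is at most $3u_i^0$.

Outside $K_i$ we have $u_i^0\le\varepsilon$ by (2). So $\pi$ has mass at most $6\varepsilon$ outside $K_0\times K_1$. Proposition 2 now bounds its total mass by $|\pi|\le846\varepsilon$. Since $u_i^t-u_i^{t+1}\le2^tu_i^tMu_{1-i}^t$, we obtain
$$\int(u_i^0-u_i^J)\,d\mu\le846\varepsilon.\tag{7}$$

*The survivors are separated.* Put $k_i(w):=\int u_i^J\,d\mu^w$. Using the last term in the definition of $\pi$, and $|\pi|\le3$,
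$$\int k_0k_1\,d\mu_\sigma=\int u_0^J(x)u_1^J(x')\,d\Gamma\le2^{-J}|\pi|\le N_1^{-2}.$$

On input $w$, the classifier $H'$ draws $N_1$ independent points from $\mu^w$ and tosses a coin with bias $u_1^J$ at each. It returns 1 exactly when some coin shows heads. Then
$$\int u_1^J\,e_{H'}(\cdot,1)\,d\mu=\int k_1(1-k_1)^{N_1}\,d\mu_\sigma\le\frac1{N_1},$$
$$\int u_0^J\,e_{H'}(\cdot,0)\,d\mu\le N_1\int k_0k_1\,d\mu_\sigma\le\frac1{N_1}.$$
As $N_1p(r)\ge1/\varepsilon$, Markov's inequality gives $\int u_i^J\,\mathbf 1\{e_{H'}(\cdot,i)>p(r)\}\,d\mu\le\varepsilon$ for both $i$. Together with (7),
$$\mathbb P[e_{H'}(x,y)>p(r)]\le\mathbb E[1-u_y^J(x)]+2\varepsilon\le L_N(H)+C\varepsilon.\qquad∎$$

*Proof of Theorem 2.* Apply Proposition 1, then Proposition 3, then Lemma 1. The last two steps multiply the evaluation time by at most $\exp(O(\varepsilon^{-5}))\operatorname{poly}(d)$. ∎

*Proof of Corollary 1.* Apply Propositions 1 and 3 to $\mathcal C=\{f\}$, with the learner that always returns $f$. Some outcome of training is at least as good as the expectation. Wherever $e_{H'}(x,y)\le p(r)$, the certified radius is at least $r+2\sigma$. ∎

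## 4. Robust learning under unknown marginals

A classifier is *$k$-dimensional* if $f(x)=F(Ux)$, where $F:\mathbb R^k\to\{0,1\}$ is Borel and $U$ has $k$ orthonormal rows. Such a classifier sees only $k$ coordinates of the noise, so no denoising is needed.

In this section each example may carry its own observed budget $\rho\in[0,r]$. We write $R_\rho$ for the corresponding adversarial risk.

**Theorem 3.** *Suppose that $\mathbb P[|\langle v,x\rangle|>t]\le2e^{-t^2/2}$ for all unit vectors $v$ and all $t>0$. Let $\gamma\in(0,1]$ and $\varepsilon\in(0,\frac12)$. From examples alone one can compute a deterministic classifier $g$ with*
$$\mathbb E R_\rho(g)\le\inf_{f\ k\text{-dimensional}}R_{\rho+\gamma}(f)+\varepsilon.$$
*Training and evaluation take time $d^{O((1+r)^2k^2\log^2(1/\varepsilon)/\gamma^2)}$.*

**Corollary 2.** *Let $\mu$ be unknown, isotropic, log-concave and $O(1)$-subgaussian, and let $r=O(1)$. Let $\mathcal J$ be any convex combination of $R_0$, $R_r$ and $\operatorname{Vol}_r$. In time $d^{O(\log^2(1/\varepsilon)/\varepsilon^2)}$ one can compute $g$ with*
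$$\mathbb E\mathcal J(g)\le\inf_{f\text{ halfspace}}\mathcal J(f)+\varepsilon.$$

Already for $\mathcal J=R_0$ and Gaussian $\mu$, statistical query algorithms have complexity $d^{\Omega(1/\varepsilon^2)}$ [14].

For the proofs, put $\sigma:=\gamma/(2\sqrt k+6\kappa)$. Attach to each example the points $w_j=x+\sigma Z_j$, for $j\le N(\rho)$. The polynomial in the next lemma is built by approximation and amplification, as in [11]; see [8] for related constructions in $k$ dimensions.

**Lemma 4.** *For every $k$-dimensional $f$ there is a polynomial $q$ on $\mathbb R^d$ of degree at most $D=O((1+r)k^2\log^2(1/\varepsilon)/\gamma^2)$ such that*
$$\mathbb E\max_j|q(w_j)-y|\le R_{\rho+\gamma}(f)+3\varepsilon.$$

*Proof.* Gaussian concentration gives $\mathbb P[|UZ|>\sqrt k+t]\le e^{-t^2/2}$. With (2) and a union bound, for every $t\ge0$,
$$\mathbb P\Big[\max_j|U(w_j-x)|>\rho+\gamma/2+\sigma t\Big]\le\varepsilon e^{-t^2/2}.\tag{8}$$

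Let $\phi(z):=\min\{1,\frac2\gamma\operatorname{dist}(z,\{F=0\})\}$. Suppose that $f=y$ on $B_{\rho+\gamma}(x)$ and that the event in (8) with $t=0$ does not occur. Then $F=y$ on each $B_{\gamma/2}(Uw_j)$, so $\phi(Uw_j)=y$ for all $j$.

The multivariate Jackson theorem [31] states that an $L$-Lipschitz function on a ball of radius $b$ in $\mathbb R^k$ is uniformly within $CkLb/n$ of a polynomial of degree $n$. Choose $q_0$ of degree $O(kb/\gamma)$ within $\frac18$ of $\phi$ on $B_b(0)$. On this ball, $\frac45(q_0+\frac18)$ takes values in $[0,1]$. It is at most $\frac15$ where $\phi=0$ and at least $\frac45$ where $\phi=1$.

Compose it with the polynomial $t\mapsto\mathbb P[\operatorname{Bin}(m,t)>m/2]$, for $m=O(\log(1/\varepsilon))$. The result $q_1$ has degree at most $D=O(kb\log(1/\varepsilon)/\gamma)$. On $B_b(0)$ it takes values in $[0,1]$, and it is within $\varepsilon$ of $\phi$ wherever $\phi\in\{0,1\}$. Chebyshev's growth bound along lines through the origin gives $|q_1(z)|\le(2|z|/b)^D$ for $|z|>b$.

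Put $q(w):=q_1(Uw)$ and $S:=\max_j|Uw_j|$. The event $\{S\le b\}$ contributes at most $R_{\rho+\gamma}(f)+2\varepsilon$ to the expectation.

A net argument gives $\mathbb P[|Ux|>t]\le2\cdot5^ke^{-t^2/8}$. With (8), this yields $\mathbb P[S>t]\le e^{-ct^2}$ for $t\ge C(r+\sqrt k)$. Take $b:=C'(r+k\log(1/\varepsilon)/\gamma)$ with $C'$ large. Then $b^2$ exceeds $D+\log(1/\varepsilon)$ by a large constant factor. The event $\{S>b\}$ therefore contributes at most
$$\sum_{i\ge0}2\cdot2^{(i+2)D}e^{-c4^ib^2}\le\varepsilon.\qquad∎$$

*Proof of Theorem 3.* Draw $n$ examples with their attached points. Minimize the empirical mean of $\max_j|q(w_j)-y|$ over polynomials of degree at most $D$. This is a linear program. By Lemma 4, its expected value is at most $\inf_fR_{\rho+\gamma}(f)+3\varepsilon$.

Let $\hat q$ be a minimizer and put $H:=\mathbf 1\{\hat q>\theta\}$, with $\theta$ uniform on $[0,1]$. As in Meta Theorem 1,
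$$\int_0^1\mathbf 1\{\exists j:H(w_j)\ne y\}\,d\theta\le\max_j|\hat q(w_j)-y|.$$

Polynomial threshold functions of degree $D$ have VC dimension at most $v:=(d+1)^D$. By Sauer's lemma, the losses $\mathbf 1\{\exists j:H(w_j)\ne y\}$ take at most $(nN(r)+1)^v$ patterns on $n$ examples. Their expected uniform deviation is thus $O(\sqrt{v\log(nN(r))/n})$, which is at most $\varepsilon$ for some $n=\operatorname{poly}(v,\log N(r),1/\varepsilon)$. We conclude that
$$\mathbb E\big[1-(1-e_H(x,y))^{N(\rho)}\big]\le\inf_fR_{\rho+\gamma}(f)+4\varepsilon.$$

The second inequality in (2), applied at the budget of each example, and Lemma 1 give the risk bound. The running time follows from the bound on $D$ and from $\log N(r)=O((1+r)^2(k+\log(1/\varepsilon))/\gamma^2)$. ∎

*Proof of Corollary 2.* Write $\mathcal J=a_1R_0+a_2R_r+a_3\operatorname{Vol}_r$. With probabilities proportional to $a_1$, $a_2$ and $2a_3$, give an example the budget $0$, the budget $r$, or the budget $r$ and a fair coin as its label. By Remark 1,
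$$\mathcal J=(1+a_3)R_\rho-a_3.$$

One-dimensional projections of an isotropic log-concave measure have density at most 1 [24]. Since $\rho$ takes only two values, every halfspace satisfies $R_{\rho+\gamma}(f)\le R_\rho(f)+4\gamma$. Rescale the inputs by the subgaussian constant and apply Theorem 3 with $k=1$ and $\gamma=c\varepsilon$. ∎

## 5. Discussion and conclusion

For a known log-concave marginal and any fixed accuracy, robust agnostic learning reduces in polynomial time to standard agnostic learning, for every concept class and every radius. Log-concavity enters twice. Concentration of the posterior makes random attacks as informative as worst-case ones. The density bound along optimal transport then recovers the last fraction of the radius.

The results have limitations. Theorems 1 and 2 need the sampling oracle, and we dispense with it only for low-dimensional concepts. At the exact radius, the overhead is exponential in a power of $1/\varepsilon$, and we do not know whether this is necessary. All our learners are improper, and the arguments are specific to the Euclidean norm. The main remaining question is whether samples from an unknown log-concave marginal suffice for arbitrary classes.
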